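# Optimal Sample-Path Bounds for Variable-Sample Methods and a Law of the Iterated Logarithm for Scrambled Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

The analysis of variable-sample methods rests on two almost sure error bounds, one for samples redrawn at each iteration and one for accumulated samples. We ask how far variance reduction can improve them. For redrawn samples of size $N_k\ge\log k$, no nonadaptive linear rule with atomless sample points improves the rate $\sqrt{\log k/N_k}$ by a prescribed vanishing factor for all continuous integrands. For $n$ accumulated observations, the same is true of the rate $\sqrt{\log\log n/n}$ and every randomized method. Our main result is that a $(t,d)$-sequence under nested uniform scrambling reaches this second limit: for every square integrable integrand, in every finite dimension, its error is $o(\sqrt{\log\log n/n})$ with probability one.

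**Keywords:** Stochastic optimization, sample-path bounds, randomized quasi-Monte Carlo, law of the iterated logarithm, lower bounds.

## 1 Introduction

When a simulation is driven by $d$ uniform random numbers, optimizing its expected output means solving

$$\min_{x\in X}\Big\{g(x):=\int_{[0,1]^d}G(x,\omega)\,d\omega\Big\}.\tag{1.1}$$

A *variable-sample* method runs an algorithm designed for exact function values and supplies it with a new estimate of $g$ at each iteration. To analyze such a method along a sample path, one needs error bounds that hold at all late iterations simultaneously.

Homem-de-Mello [10] gives two such bounds. Suppose first that iteration $k$ draws a new i.i.d. sample of size $N_k\ge ck^{2+\delta}$. Under conditions on the bias and the first three moments, his Corollary 2.1 gives, with probability one (w.p.1),

$$|\hat g_k(x)-g(x)|=O\big(\sqrt{\log N_k/N_k}\big).\tag{1.2}$$

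Suppose instead that all $n_k=N_1+\dots+N_k$ observations are averaged. For a fixed distribution with finite variance, his Proposition 2.5 gives

$$|\bar g_k(x)-g(x)|=O\big(\sqrt{\log\log n_k/n_k}\big)\quad\text{w.p.1}.\tag{1.3}$$

His analysis of simulated annealing uses the estimators only through (1.2), and he observes that variance reduction is admissible whenever it preserves that bound. This leaves two questions. Can dependent sampling improve the rates? Does a standard technique, such as a scrambled Sobol' sequence, preserve them without smoothness assumptions?

For the first question we prove two lower bounds. For polynomial schedules, no nonadaptive linear rule with independent iterations and atomless points improves (1.2) by a prescribed factor tending to zero (Theorem 2.1). When $n_{k+1}/n_k$ is bounded, no method at all improves (1.3) in this way (Theorem 2.2). The counterexamples are continuous. The most one can hope for in (1.3) is therefore to replace $O$ by $o$.

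Our main result, Theorem 3.1, says that Owen's nested uniform scrambling [14] of any $(t,d)$-sequence achieves this replacement. It assumes only finite variance, and no moment of order $p<2$ would suffice.

The closest earlier result is the strong law of Owen and Rudolf [17], which gives almost sure convergence for integrands in $L^p$, $p>1$. For $L^2$ integrands the variance is $o(1/n)$; see Owen [15, 16] and Gerber [9]. The usual Rademacher–Menshov argument turns these variance bounds into the almost sure rate $n^{-1/2}(\log n)^{3/2+\varepsilon}$, which is weaker than (1.3). Loh [13] proves a central limit theorem for scrambled $(0,m,d)$-nets and smooth integrands. Homem-de-Mello [11] transfers pointwise rates under dependent sampling to optimization problems. We know of no earlier result giving even the order in (1.3) for general scrambled $(t,d)$-sequences and all $L^2$ integrands.

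The classical proofs of the law of the iterated logarithm do not carry over. Scrambled nets are not negatively orthant dependent in general (Doerr and Gnewuch [5]), and their errors need not have Gaussian tails (Section 3.1). We show that the non-Gaussian behavior is confined to a narrow range of resolutions and function values. That range moves with the sample size, so a fixed integrand can seldom have much variance there.

The lower bounds adapt classical ideas. Random sums of bumps go back to Bakhvalov [1]. Iterated-logarithm barriers in sequential inference appear in Farrell [7] and in Duchi and Haque [6].

Section 2 contains the lower bounds, Section 3 treats scrambled sequences, and Section 4 concludes.

## 2 Limits of variance reduction

The bounds (1.2) and (1.3) concern one decision $x$ at a time. We fix $x$ and write $f=G(x,\cdot)$ and $\mu(f)=\int f$.

### 2.1 Independent iterations

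**Assumption A1:** The estimator at iteration $k$ is $\hat\mu_k(f)=\sum_{i=1}^{N_k}W_i^kf(\omega_i^k)$. The random arrays $(W_i^k,\omega_i^k)_{i\le N_k}$ do not depend on $f$ and are independent for different $k$. The distribution of each $\omega_i^k$ has no atoms.

Dependence within an iteration is arbitrary. The assumption covers antithetic, stratified and Latin hypercube sampling, scrambled nets, and importance sampling with prescribed densities.

We use Banach's principle [8, Chapter 1]. Let $L_k$ be linear maps from a Banach space to random variables, each continuous in probability, and suppose that $\sup_k|L_kf|<\infty$ w.p.1 for every $f$. Then $P(\sup_k|L_kf|>\lambda)\to0$ as $\lambda\to\infty$, uniformly over $\|f\|\le1$.

**Theorem 2.1** *Suppose that A1 holds and $N_k\ge\log k$. For every positive sequence $\eta_k\to0$ there is a continuous $f$ such that*

$$\limsup_{k\to\infty}\frac{|\hat\mu_k(f)-\mu(f)|}{\eta_k\sqrt{\log k/N_k}}=\infty\quad\text{w.p.1}.$$

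**Proof:** Call the denominator $e_k$ and put $f^*=\sup_{k\ge2}|\hat\mu_k(f)-\mu(f)|/e_k$. If the theorem fails, the zero–one law gives $f^*<\infty$ w.p.1 for every continuous $f$. Hence there is $\lambda$ with $P(f^*>\lambda)\le1/4$ whenever $\|f\|_\infty\le1$. Taking $f\equiv1$ also shows that $\sum_iW_i^k\to1$ w.p.1.

Fix a large $K$ and consider the iterations $K\le k\le2K$. Cut the cube into small cells by hyperplanes that carry no mass for any of their sample points. Let $f=\sum_c\epsilon_c\chi_c$, where the $\epsilon_c$ are independent fair signs. Each $\chi_c$ is continuous with values in $[0,1]$, vanishes outside cell $c$, and equals one on that cell except near the hyperplanes.

Points from different iterations are distinct w.p.1, and the variance of $\mu(f)$ is at most the largest cell volume. With small enough cells and margins, the following therefore hold together with probability at least $0.9$:

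- every sample point lies where some $\chi_c$ equals one;
- no cell is visited by two iterations;
- $\sum_iW_i^k\ge1/2$ for $K\le k\le 2K$.

We may also arrange that $|\mu(f)|\le\min_{K\le k\le2K}e_k$ with probability at least $0.9$.

Condition on a sample with the three listed properties. The estimates $\hat\mu_k(f)=\sum_cw_{kc}\epsilon_c$ are then independent. Each has at most $N_k$ nonzero weights, and $\sum_c|w_{kc}|\ge1/2$. Divide these weights into $q=\lfloor(\log K)/5\rfloor$ groups of size at most $2N_k/q$. By the Paley–Zygmund inequality, the signed sum of a group is at least half the Euclidean norm of its weights with probability at least $3/32$. By Cauchy–Schwarz,

$$P\Big(\hat\mu_k(f)\ge\tfrac14\sqrt{q/(2N_k)}\ \Big|\ \text{sample}\Big)\ge(3/32)^q\ge K^{-1/2}.$$

At least one of these events occurs with conditional probability at least $1-e^{-\sqrt K}$. Since $\eta_k\to0$, we obtain $P(f^*>\lambda)>1/2$ for large $K$. Some fixed choice of signs then contradicts the choice of $\lambda$. ∎

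### 2.2 Cumulative samples

**Assumption A2:** The method evaluates $f$ at one point at a time. Each point, and the estimate $\bar\mu_n(f)$ reported after $n$ evaluations, is a measurable function of a random seed and of the values already observed.

**Lemma 2.1** *Let $\Theta$ be uniform on $[0,1]$ and, given $\Theta$, let $Y_1,Y_2,\dots$ be i.i.d. Bernoulli$(\Theta)$. Fix $n_0$ and positive numbers $\varepsilon_n=o(\sqrt{\log\log n/n})$. Then*

$$P\big(|\hat\Theta_n-\Theta|\le\varepsilon_n\text{ for }n_0\le n\le n_1\big)\to0\quad\text{as }n_1\to\infty,$$

*uniformly over all estimators $\hat\Theta_n$ based on $Y_1,\dots,Y_n$ and an independent seed.*

**Proof:** By conditioning on the seed and clipping, it suffices to consider maps $\hat\Theta_n:\{0,1\}^n\to[0,1]$. Fix a sequence of such maps, and let $E$ be the event that the inequality holds for all $n\ge n_0$.

Since $\Theta$ is the limit of the sample means $\bar Y_n$, Lévy's theorem gives $P(E\mid Y_1,\dots,Y_n)\to1$ almost surely on $E$. So on $E$ the posterior eventually gives mass greater than $1/2$ to $[\hat\Theta_n-\varepsilon_n,\hat\Theta_n+\varepsilon_n]$. The posterior is a beta distribution whose second moment about $\bar Y_n$ is at most $2/n$. It therefore gives mass at least $1/2$ to the points within $2/\sqrt n$ of $\bar Y_n$. The two sets intersect, so on $E$ we eventually have

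$$|\bar Y_n-\Theta|\le2\varepsilon_n+2/\sqrt n.$$

The law of the iterated logarithm gives $P(E)=0$.

The sequences of maps form a compact product space. On this space the probability in the lemma is upper semicontinuous, and it decreases to zero as $n_1$ grows. Dini's theorem gives uniformity. ∎

**Theorem 2.2** *Suppose that A2 holds. For every positive sequence $\eta_n\to0$ there is a continuous $f$ with values in $[0,1]$ such that*

$$\limsup_{n\to\infty}\frac{|\bar\mu_n(f)-\mu(f)|}{\eta_n\sqrt{\log\log n/n}}=\infty\quad\text{w.p.1}.$$

**Proof:** Call the denominator $e_n$. We construct a random function of the first coordinate. For $s\ge1$, divide $[2^{-s},2^{1-s}]$ into $M_s$ equal intervals, and put a triangular bump of height $2^{-s}Y_{s,i}$ on the $i$th interval. The families $(\Theta_s,Y_{s,1},Y_{s,2},\dots)$ are independent copies of the one in Lemma 2.1. The resulting $f$ is continuous, and

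$$\mu(f)=\sum_sc_s\bar Y_s,\qquad c_s=2^{-2s-1},\qquad \bar Y_s=M_s^{-1}\sum_{i\le M_s}Y_{s,i}.$$

For each $s$, apply the lemma with $n_0=s+2$ and $\varepsilon_n=2se_n/c_s$. Choose $n_1$ so that its probability is at most $2^{-s}$ for all estimators. Then choose $M_s$ so large that

$$P\Big(|\bar Y_s-\Theta_s|>\tfrac12\min_{n_0\le n\le n_1}\varepsilon_n\Big)\le2^{-s}.$$

Regard the families other than the $s$th as part of the seed. One evaluation reveals at most one $Y_{s,i}$. Given $\Theta_s$, the values revealed, in order of first inspection, can be generated from an i.i.d. Bernoulli sequence. Hence the lemma applies to

$$\hat\Theta_n=c_s^{-1}\Big(\bar\mu_n(f)-\sum_{r\ne s}c_r\bar Y_r\Big).$$

With probability at least $1-2^{1-s}$, some $n\ge s+2$ therefore has $|\bar\mu_n(f)-\mu(f)|>se_n$. The Borel–Cantelli lemma and Fubini's theorem show that almost every realization of $f$ has the required property. ∎

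The theorem also holds along the totals $n_k$ of any schedule with $n_{k+1}/n_k$ bounded. To see this, let the method repeat its last estimate until the next iteration is complete.

## 3 Scrambled sequences

From now on, $C$ denotes a constant depending only on the base $b\ge2$, the dimension $d$ and the quality parameter $t$. Its value may change from line to line.

### 3.1 Description of the sampling scheme

A *box of level* $k\in\{0,1,\dots\}^d$ is a set $I=I_1\times\dots\times I_d$ obtained by prescribing the first $k_j$ base-$b$ digits of coordinate $j$. Its volume is $|I|=b^{-|k|}$, where $|k|=\sum_jk_j$. We write $I\vee I'$ for the smallest box containing $I$ and $I'$.

A *$(t,m,d)$-net* consists of $N=b^m$ points such that every box with $|k|\le m-t$ contains exactly $N|I|$ of them. Consequently,

$$\text{every box $I$ contains at most }\max(N|I|,b^t)\text{ points of the net.}\tag{3.1}$$

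A *block* is an index set $\{rb^m+1,\dots,(r+1)b^m\}$. The points $z_1,z_2,\dots$ form a *$(t,d)$-sequence* if each block with $m\ge t$ indexes a $(t,m,d)$-net. The Sobol', Faure and Niederreiter sequences are examples.

Nested uniform scrambling [14] uses an independent uniform permutation $\pi_{j,w}$ of the digits for each coordinate $j$ and each finite word $w$. A digit in coordinate $j$ of $z_i$ that is preceded by $w$ is replaced by its image under $\pi_{j,w}$. Each resulting point $\omega_i$ is uniform. Lengths of common prefixes are preserved, and so is the net property.

For a scrambled net put $S(f)=\sum_{i\le N}(f(\omega_i)-\mu(f))$. Owen [16, Theorem 1] proves that

$$\mathbb E\,S(f)^2\le CN\|f\|_2^2.\tag{3.2}$$

As in [15], we use the Haar decomposition. Let $E_{j,n}$ average over the digits after the $n$th in coordinate $j$. Put $\Delta_{j,0}=E_{j,0}$ and $\Delta_{j,n}=E_{j,n}-E_{j,n-1}$. The components $f_\ell=\Delta_{1,\ell_1}\cdots\Delta_{d,\ell_d}f$ are orthogonal and sum to $f$. Since $f_\ell$ is constant on boxes of level $\ell$,

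$$S(f_\ell)=0\quad\text{if }|\ell|\le m-t.\tag{3.3}$$

Components just beyond this range can be far from Gaussian. For $b=d=2$, take the Hammersley net of $N=4^r$ points $(0.c_1\dots c_{2r},\,0.c_{2r}\dots c_1)$. Let $f=\pm1$ according to whether the $(r+1)$st digits of the two coordinates agree. After scrambling, the value of $f$ at a point is a random sign indexed by $(c_1,\dots,c_r)$ times an independent one indexed by $(c_{r+1},\dots,c_{2r})$. Thus $S(f)/\sqrt N$ converges in distribution, as $r\to\infty$, to a product of two independent normal variables. No Hoeffding-type inequality is available.

### 3.2 The law of the iterated logarithm

We shall use three published inequalities.

*Burkholder* [3]. For a Hilbert space valued martingale with initial value $D_0$ and differences $D_1,D_2,\dots$, the $L^4$ norms of $\sum_rD_r$ and $(\sum_r|D_r|^2)^{1/2}$ agree up to a factor of 3. Applying this in each coordinate gives

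$$C^{-1}\|f\|_4\le\Big\|\Big(\sum_\ell f_\ell^2\Big)^{1/2}\Big\|_4\le C\|f\|_4.\tag{3.4}$$

In particular, projection onto any set of levels has norm at most $C$ on $L^4$.

*Bercu and Touati* [2, Theorem 2.1]. Let $M$ be a square integrable martingale started at zero, with quadratic variation $[M]$ and predictable variation $\langle M\rangle$. Then

$$P\big(|M|\ge y,\ [M]+\langle M\rangle\le v\big)\le2e^{-y^2/(2v)}.\tag{3.5}$$

*Latała* [12, Theorem 1]. Let $Z=\sum A_{i_1\dots i_q}\xi^1_{i_1}\cdots\xi^q_{i_q}$, where the $\xi^j_i$ are independent standard normal variables. For $p\ge2$,

$$\|Z\|_p\le C_q\Big(\sqrt p\,\|A\|_2+p^{q/2}\max_U\|A\|_U\Big).\tag{3.6}$$

Here $\|A\|_2$ is the Euclidean norm, and $U$ ranges over the nonempty proper subsets of the $q$ indices. The norm $\|A\|_U$ is the operator norm of $A$ arranged as a matrix with the indices in $U$ as rows. The second term is absent if $q=1$. (Latała has one term for each partition of the indices. His norm for a partition with at least two parts is at most $\|A\|_U$, for any part $U$.)

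We also need martingales in the permutations. Order the words by length, breaking ties arbitrarily. Hold the other coordinates fixed and reveal the permutations of coordinate $j$ in this order. Let $D_{j,w}$ be the martingale difference operator at $w$, and say that $w$ has level $|w|+1$, where $|w|$ is its length. Add a symbol $\circ$ of level $0$, regarded as a prefix of everything, and let $D_{j,\circ}$ average over all permutations of coordinate $j$. The unrevealed digits of $\omega_{ij}$ are independent and uniform, so for $w$ of level $n$,

$$D_{j,w}[f(\omega_i)]=\mathbf 1\{w\text{ is a prefix of }z_{ij}\}\,(\Delta_{j,n}f)(\omega_i).\tag{3.7}$$

**Lemma 3.1** *For a scrambled $(t,m,d)$-net and $f\in L^4$,*

$$\mathbb E\,S(f)^4\le C\big(N^2\|f\|_2^4+N\|f\|_4^4\big).$$

**Proof:** By centering and approximation, assume that $\mu(f)=0$ and that $f$ depends on finitely many digits. Let $w_1,\dots,w_d$ have levels $\ell_1,\dots,\ell_d$. By (3.7), $D_{1,w_1}\cdots D_{d,w_d}S(f)$ is the sum of $f_\ell(\omega_i)$ over the points with these prefixes. It is unchanged when $f$ is replaced by $f_\ell$, so it vanishes for $|\ell|\le m-t$. Otherwise it has at most $b^{t+d}$ terms, by (3.1).

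Burkholder's inequality in each coordinate and Cauchy–Schwarz now give

$$\mathbb E\,S(f)^4\le C\,\mathbb E\Big(\sum_iF(\omega_i)\Big)^2,\qquad F=\sum_\ell f_\ell^2.$$

We have $\mu(F)=\|f\|_2^2$ and, by (3.4), $\|F\|_2^2\le C\|f\|_4^4$. Apply (3.2) to $F$. ∎

Let $\nu(I)$ be the number of scrambled net points in $I$. For boxes $\alpha,\alpha'$ of equal level, put $\kappa(\alpha,\alpha')=|\alpha|/|\alpha\vee\alpha'|$.

**Lemma 3.2** *(i) For any boxes $I,I'$,*

$$\mathbb E\,\nu(I)\nu(I')\le CN|I||I'|\big(N+|I\vee I'|^{-1}\big).$$

*(ii) Split the coordinates into three groups, the last possibly empty. Let $\alpha,\alpha'$ be boxes of equal level in the first group, $\beta,\beta'$ boxes of equal level in the second, and $\gamma$ a box in the third. With $v=|\alpha\times\beta\times\gamma|$,*

$$\mathbb E\,\nu(\alpha\times\beta\times\gamma)\,\nu(\alpha'\times\beta\times\gamma)\,\nu(\alpha\times\beta'\times\gamma)\le CNv\big(Nv+\kappa(\alpha,\alpha')\big)\big(Nv+\kappa(\beta,\beta')\big).$$

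**Proof:** For any indices $i,i'$ and any coordinate $j$,

$$P(\omega_{ij}\in I_j,\ \omega_{i'j}\in I_j')\le2|I_j||I'_j|/|I_j\vee I_j'|.\tag{3.8}$$

For nested intervals this follows from uniformity. For disjoint intervals the probability is zero unless $z_{ij}$ and $z_{i'j}$ first differ at the same position as the intervals do. In that case it equals the right-hand side with $b/(b-1)$ in place of $2$.

In (i), a contributing pair $z_i,z_{i'}$ must share a box of the same level as $I\vee I'$. By (3.1) there are at most $N(N|I\vee I'|+b^t)$ such pairs. Multiply this count by the product of (3.8) over the independent coordinates.

In (ii), write $\kappa,\kappa'$ for the two ratios. The same count leaves at most $N(Nv/\kappa+b^t)(Nv/\kappa'+b^t)$ triples $(i,i',i'')$. Apply (3.8) to $(i,i')$ in the first group and to $(i,i'')$ in the second, and use uniformity of $\omega_i$ in the third. Each triple contributes at most $2^dv\kappa\kappa'$. ∎

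The next lemma is an elementary form of decoupling; see [4] for the general theory.

**Lemma 3.3** *Let $F$ be a function of finitely many permutations and of a random vector independent of all the permutations. Suppose that $D_{j,\circ}F=0$. Let $F^{w,\sigma}$ be $D_{j,w}F$ with $\pi_{j,w}$ set equal to the permutation $\sigma$. Put $F'=\sum_{w,\sigma}\xi_{w,\sigma}F^{w,\sigma}$, with new independent standard normal variables $\xi_{w,\sigma}$. Then, for $y>0$,*

$$P(|F|>y)\le C\,P(|F'|>y)^{1/3}.$$

**Proof:** Put $V=\sum_{w,\sigma}(F^{w,\sigma})^2$. The quantity $\sum_\sigma(F^{w,\sigma})^2$ is a predictable upper bound for $(D_{j,w}F)^2$. Hoeffding's lemma therefore gives $\mathbb E\,e^{\lambda F-\lambda^2V/2}\le1$ for all $\lambda$. For $s>0$ it follows that

$$P(|F|>y)\le2e^{-s^2/2}+P(V>y^2/s^2).$$

Given $V$, the variable $F'$ is centered normal with variance $V$. So $q:=P(|F'|>y)\ge ce^{-s^2}P(V>y^2/s^2)$ for an absolute constant $c>0$. Choose $e^{-s^2/2}=q^{1/3}$, taking a limit if $q$ is $0$ or $1$. ∎

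We can now show that Gaussian behavior returns once the resolution exceeds the sample size by a power of $\log N$.

**Proposition 3.1** *There are constants $a\ge d+2$, $C_1$ and $m_0$, depending only on $b,d,t$, with the following property. Let $m\ge m_0$ and $N=b^m$, and suppose that*

$$\|u\|_2\le1,\qquad\|u\|_4^4\le Nm^{-a},\qquad u_\ell=0\ \text{ whenever }\ b^{|\ell|}\le Nm^a.$$

*Then, for every scrambled $(t,m,d)$-net,*

$$P\big(|S(u)|>C_1\sqrt{N\log m}\big)\le Cm^{-6}.\tag{3.9}$$

**Proof:** Put $K=6\cdot3^d$, $\theta_0=m^K$ and $\theta_{s+1}=\theta_s^{20d}$ for $0\le s\le d$. Let $\rho=\lceil\log_b\theta_{d+1}\rceil$ and $a=3dK(20d)^{d+1}$. For large $m$ we have $b^{2d\rho}\le m^a$. We shall split $u$ into at most $C$ parts and prove (3.9) for each.

*Step 1: Digits beyond the $m$th.* Write

$$u=E_{1,m}\cdots E_{d,m}u+\sum_{j=1}^du^{(j)},\qquad u^{(j)}=E_{1,m}\cdots E_{j-1,m}(1-E_{j,m})u.$$

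Fix $j$ and group the points by the first $m$ digits of coordinate $j$. Each group has at most $b^t$ points. Condition on all permutations except the $\pi_{j,w}$ with $|w|\ge m$. The group sums of $u^{(j)}$ are then independent and centered. They form a martingale $M$ with final value $S(u^{(j)})$, and

$$[M]+\langle M\rangle\le b^t\sum_iF(\omega_i),\qquad F=(u^{(j)})^2+E_{j,m}\big[(u^{(j)})^2\big].$$

Here $\mu(F)\le2$ and $\|F\|_2^2\le CNm^{-a}$. By (3.2), $\sum_iF(\omega_i)\le3N$ except with probability $Cm^{-a}$. Now (3.5) proves (3.9) for $u^{(j)}$. We may therefore assume that $u$ has only levels in $\{0,\dots,m\}^d$.

*Step 2: Sorting the remaining terms.* An *atom* is a function $\psi=u_\ell\mathbf 1_I$, where $I$ is a box of level $((\ell_j-1)^+)_j$. It has only a level-$\ell$ component, and distinct atoms are orthogonal. It is constant on at most $b^d$ equal parts of $I$, so

$$|I|\,\|\psi\|_\infty^p\le b^d\|\psi\|_p^p,\qquad p=2,4.\tag{3.10}$$

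Attach to the atom the $d$ masses $\lambda_j=\int_{\{\omega:\,\omega_j\in I_j\}}u_\ell^2$. One of the $d+1$ intervals $(1/\theta_{s+1},1/\theta_s]$, $0\le s\le d$, contains none of them. Take the first such $s$ and put

$$H=\{j:\lambda_j>1/\theta_s\text{ or }\ell_j=0\}.$$

Sort the atoms according to $s$, $H$ and the parities of the numbers $\lfloor\ell_j/\rho\rfloor$. This gives at most $(d+1)4^d$ families.

Fix one family and let $\varphi$ be its sum. Write $J$ for the complement of $H$, $\theta=\theta_s$ and $\delta=\theta^{-20d}$. Let $I_J$ and $I_H$ denote the factors of a box in these two sets of coordinates. We have $\theta\ge m+1$ and $b^{-\rho}\le\delta$. The family has the following properties.

- (a) $\sum_\psi\|\psi\|_2^2\le1$, and $\|\varphi_\ell\|_4^4\le CN\delta$ for each $\ell$.
- (b) Every atom has $|\ell|\ge m+2d\rho$ and $N|I|\le\delta$.
- (c) For $j\in J$, the atoms with given $\ell$ and $I_j$ have total squared $L^2$ norm at most $\delta$.
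- (d) At most $\theta^{2d}$ pairs $(\ell,I_H)$ occur.

For (d), note that there are at most $\theta^d$ levels and, at each level, at most $\theta$ choices of $I_j$ for each $j\in H$.

*Step 3: Decoupling.* All atoms have $\ell_j\ge1$ for $j\in J$. We can therefore apply Lemma 3.3 successively in these coordinates, obtaining

$$P(|S(\varphi)|>y)\le C\,P(|Z|>y)^{3^{-d}}.\tag{3.11}$$

Given the scrambling, $Z$ has the form in (3.6), with an array $A$ indexed by $(w_j,\sigma_j)_{j\in J}$. If $J$ is empty, $Z=A=S(\varphi)$.

Relabel $(w_j,\sigma_j)$ as $(\alpha_j,\tau_j)$, where $\alpha_j$ is the interval to which the scrambling sends the prefix $w_j$, and $\tau_j=\sigma_j\pi_{j,w_j}^{-1}$. This changes none of the norms of $A$. By (3.7), the subarray in which every $\tau_j$ is the identity is

$$B(\alpha)=\sum_{\psi:\,I_J=\alpha}S(\psi).$$

For any other choice of $(\tau_j)$, the subarray has the same form with the $\ell_j$th digit of coordinate $j$ permuted in each atom. That operation preserves the atom's level, box and distribution, and hence (a)–(d) and (3.10). There are at most $(b!)^d$ subarrays, so it suffices to bound the norms of $B$.

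*Step 4: The Euclidean norm.* Call two atoms *equivalent* if they have the same $I_J$, have the same numbers $q_j=\lfloor\ell_j/\rho\rfloor$, and lie in a common box of level $k$, where $k_j=((q_j-1)\rho)^+$. By (b), $|k|\ge m$, so this box contains at most $b^t$ points.

Expand $\|B\|_2^2$ as a sum over pairs of atoms with the same $I_J$. Let $\varphi_{\mathcal C}$ be the sum of an equivalence class $\mathcal C$, and put $F=\sum_{\mathcal C}\varphi_{\mathcal C}^2$. The equivalent pairs contribute

$$\sum_{\mathcal C}S(\varphi_{\mathcal C})^2\le b^t\sum_iF(\omega_i).$$

By orthogonality, $\mu(F)\le1$. Also $F\le(\sum_\ell|\varphi_\ell|)^2$, so $\|F\|_2^2\le C\theta^{4d}N\delta$. By (3.2), this contribution exceeds $2b^tN$ with probability at most $C\theta^{4d}\delta$.

For inequivalent atoms $\psi,\psi'$ with the same $I_J$, we claim that

$$\sqrt{|I||I'|}\le b^{-\rho/2}|I\vee I'|.$$

If $q_j\ne q_j'$ for some $j$, their common parity forces the lengths of $I_j$ and $I_j'$ to differ by a factor of at least $b^\rho$. Otherwise, for some $j$, these intervals lie in different intervals of level $k_j$. Then $I_j\vee I_j'$ is at least $b^\rho$ times as long as either. The claim follows in both cases.

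Lemma 3.2(i), (3.10) and (b) now give

$$\mathbb E|S(\psi)S(\psi')|\le CN\sqrt\delta\,\|\psi\|_2\|\psi'\|_2.$$

By (d), at most $\theta^{2d}$ atoms share a given $I_J$. So the inequivalent pairs contribute at most $CN\theta^{2d}\sqrt\delta$ in expected absolute value. Combining the two estimates,

$$P(\|B\|_2^2>CN)\le C/\theta.\tag{3.12}$$

*Step 5: The operator norms.* Fix a nonempty proper subset $U$ of $J$. Split $B$ into at most $\theta^{2d}$ arrays according to $(\ell,I_H)$, and let $B'$ be one of them, with $I_H=\gamma$. Its rows are boxes $\alpha$ in the coordinates $U$, and its columns are boxes $\beta$ in $J\setminus U$.

Let $c_{\alpha\beta}$ be the supremum norm of the atom on $\alpha\times\beta\times\gamma$, or zero if the family has no such atom. Let $v$ be the volume of this box. By (3.10), (a) and (c),

$$v\sum_{\alpha,\beta}c_{\alpha\beta}^2\le C,\qquad v\sum_{\alpha,\beta}c_{\alpha\beta}^4\le CN\delta,$$

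and every row sum and column sum of $(vc_{\alpha\beta}^2)$ is at most $C\delta$. Moreover $\sum_{\alpha'}\kappa(\alpha,\alpha')\le\theta^d$, because each possible box $\alpha\vee\alpha'$ contributes at most one to the sum. The same holds for $\beta$.

We have $|B'_{\alpha\beta}|\le c_{\alpha\beta}\,\nu(\alpha\times\beta\times\gamma)$ and $\|B'\|_U^4\le\operatorname{tr}\big[(B'B'^{\mathsf T})^2\big]$. In the trace, bound one of the four counts by $b^t$ and apply Lemma 3.2(ii) to the other three. This gives

$$\mathbb E\|B'\|_U^4\le CNv\sum_{\alpha,\alpha',\beta,\beta'}c_{\alpha\beta}c_{\alpha'\beta}c_{\alpha\beta'}c_{\alpha'\beta'}\big(Nv+\kappa(\alpha,\alpha')\big)\big(Nv+\kappa(\beta,\beta')\big).$$

Expand the last two factors.

- By Cauchy–Schwarz and (b), the term without $\kappa$ is at most $C(Nv)^3(\sum c_{\alpha\beta}^2)^2\le C\delta N^2$.
- Put $R_\alpha=\sum_\beta c_{\alpha\beta}^2$. The term containing only $\kappa(\alpha,\alpha')$ is at most $C(Nv)^2\sum_{\alpha,\alpha'}\kappa(\alpha,\alpha')R_\alpha R_{\alpha'}\le C\theta^d\delta N^2$. The term containing only $\kappa(\beta,\beta')$ is symmetric.
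- In the last term, bound the product of the four entries by the mean of their fourth powers. The result is at most $CNv\,\theta^{2d}\sum c_{\alpha\beta}^4\le C\theta^{2d}\delta N^2$.

Summing the arrays $B'$ by Minkowski's inequality, we get $\mathbb E\|B\|_U^4\le C\theta^{10d}\delta N^2=C\theta^{-10d}N^2$. Therefore

$$P\big(\|B\|_U>\sqrt N/m\big)\le C/\theta.\tag{3.13}$$

*Step 6: Conclusion.* By (3.12) and (3.13), outside an event of probability $Cm^{-K}$ we have $\|A\|_2\le C\sqrt N$ and $\max_U\|A\|_U\le C\sqrt N/m$. For such a scrambling, (3.6) with $p=K\log m$ bounds the conditional $L^p$ norm of $Z$ by $C\sqrt{N\log m}$. This bound is immediate if $J$ is empty. Markov's inequality gives

$$P\big(|Z|>C\sqrt{N\log m}\big)\le Cm^{-K},$$

and (3.11) proves (3.9) for $\varphi$. ∎

We are ready for the main result. Its proof truncates the integrand at a different height for each block size, a device used by Rio [18].

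**Theorem 3.1** *Let $\omega_1,\omega_2,\dots$ be a $(t,d)$-sequence in base $b$ under nested uniform scrambling. For every $f\in L^2([0,1]^d)$,*

$$\lim_{n\to\infty}\frac1{\sqrt{n\log\log n}}\sum_{i=1}^n\big(f(\omega_i)-\mu(f)\big)=0\quad\text{w.p.1}.$$

**Proof:** Write $T_{\mathcal B}(f)$ for the centered sum over an index set $\mathcal B$, and $T_n$ when $\mathcal B=\{1,\dots,n\}$. It suffices to prove

$$\limsup_{n\to\infty}\frac{|T_n(f)|}{\sqrt{n\log\log n}}\le C\|f\|_2\quad\text{w.p.1}.\tag{3.14}$$

Indeed, a function of finitely many digits is integrated exactly by all large blocks, so its sums $T_n$ are bounded. Such functions are dense in $L^2$, and we can apply (3.14) to the remainders. In proving (3.14) we may assume that $f\ge0$ and $\|f\|_2\le1$.

*Reduction to blocks.* Put $f^{[j]}=\min(f,b^{j/2})$. Since $\sum_mb^mP(f(\omega_1)>b^{m/2})<\infty$, w.p.1 the functions $f$ and $f^{[m]}$ agree at the first $b^m$ points for all large $m$. Also $b^m\mu(f-f^{[m]})\le b^{m/2}$.

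For $n<b^m$ let $n(j)=b^j\lfloor n/b^j\rfloor$. Telescoping gives

$$T_n(f^{[m]})=\sum_{j=0}^{m-1}T_{(n(j+1),\,n(j)]}(f^{[j]})+\sum_{j=1}^mT_{(n(j),\,n]}(f^{[j]}-f^{[j-1]}).$$

Let $M_{m,j}$ be the maximum of $|T_{\mathcal B}(f^{[j]})|$ over the $b^{m-j}$ blocks of size $b^j$ in $\{1,\dots,b^m\}$. The $j$th term of the first sum is at most $bM_{m,j}$ in absolute value.

In the second sum, the integrand is nonnegative and has mean at most $b^{-(j-1)/2}$. Completing the index set to a block of size $b^j$ bounds the absolute value of the $j$th term by $M_{m,j}+bM_{m,j-1}+b^{(j+1)/2}$. Hence, w.p.1 for large $m$,

$$\max_{n<b^m}|T_n(f)|\le Cb^{m/2}+C\sum_{j=0}^mM_{m,j}.\tag{3.15}$$

*The part not covered by Proposition 3.1.* For large $j$, write $f=h_j+e_j+y_j$, where the three terms are the restrictions of $f$ to

$$\{f\le b^{j/2}j^{-a}\},\qquad\{b^{j/2}j^{-a}<f\le b^{j/2}j^a\},\qquad\{f>b^{j/2}j^a\}.$$

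Let $Q_j$ be the projection onto the levels with $j-t<|\ell|\le j+a\log_bj$. Let $u^{[j]}$ be the projection of $h_j$ onto the levels with $|\ell|>j+a\log_bj$, and put

$$r_j=(f^{[j]}-h_j)+Q_jh_j.$$

By (3.3), $T_{\mathcal B}(f^{[j]})=T_{\mathcal B}(u^{[j]})+T_{\mathcal B}(r_j)$ for blocks of size $b^j$. By (3.4), $\|u^{[j]}\|_4^4\le Cb^jj^{-2a}$, so Proposition 3.1 applies to $u^{[j]}$ when $j$ is large.

We claim that

$$\sum_j\frac{\zeta_j}{\log j}<\infty,\qquad\text{where }\ \zeta_j=\|r_j\|_2^4+b^{-j}\|r_j\|_4^4.\tag{3.16}$$

For the second term, use $\|r_j\|_4\le C\|f^{[j]}\|_4$ and the pointwise bound $\sum_jb^{-j}\min(f^4,b^{2j})\le Cf^2$.

For the first term, note that $\|y_j\|_1\le b^{-j/2}j^{-a}$ and $\|(y_j)_\ell\|_2\le2^db^{|\ell|/2}\|y_j\|_1$. These give $\|Q_jy_j\|_2^2\le Cj^{d-a}$. Chebyshev's inequality gives $\|f^{[j]}-h_j\|_2\le\|e_j\|_2+j^{-a}$. Since $h_j=f-e_j-y_j$, we obtain

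$$\|r_j\|_2^2\le C\big(\|Q_jf\|_2^2+\|e_j\|_2^2+j^{-2}\big).$$

A level with $|\ell|=L$ occurs in $Q_j$ only if $|L-j|\le C\log j$. A value $b^{L/2}$ of $f$ occurs in $e_j$ only under the same condition. The sum of $1/\log j$ over such $j$ is bounded uniformly in $L$. Thus $\sum_j\|r_j\|_2^2/\log j<\infty$. As $\|r_j\|_2\le2$, this proves (3.16).

*Summing the probabilities.* Put

$$\Lambda_{m,j}=2C_1\,b^{3(m-j)/8}\sqrt{b^j\log m},\qquad\text{so that}\qquad\sum_{j=0}^m\Lambda_{m,j}\le C\sqrt{b^m\log m}.$$

Lemma 3.1 gives $\mathbb E\,T_{\mathcal B}(f^{[j]})^4\le Cb^{2j}$, and this bound is trivial for $j<t$. By Markov's inequality and a union bound,

$$P(M_{m,j}>\Lambda_{m,j})\le Cb^{-(m-j)/2}.$$

The sum of these bounds over the $j$ with $b^{m-j}>m^4$ is at most $Cm^{-2}$.

For the other $j$ we have $j\ge m/2$ when $m$ is large. Apply Proposition 3.1 to $u^{[j]}$ and Lemma 3.1 to $r_j$ to get

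$$P(M_{m,j}>\Lambda_{m,j})\le Cb^{m-j}m^{-6}+Cb^{-(m-j)/2}\frac{\zeta_j}{\log j}.$$

The first terms sum over these $j$ to at most $Cm^{-2}$. The second terms are summable over all pairs $j\le m$, by (3.16).

By the Borel–Cantelli lemma, w.p.1 we have $M_{m,j}\le\Lambda_{m,j}$ for all $j\le m$ once $m$ is large. Taking $b^{m-1}\le n<b^m$ in (3.15) proves (3.14). ∎

The theorem is sharp in two respects. By Theorem 2.2, the convergence to zero can be arbitrarily slow, even for continuous $f$. Also, $L^2$ cannot be replaced by $L^p$ with $1\le p<2$. To see this, take $p<q<2$ and let $f$ be the first coordinate raised to the power $-1/q$. One of the first $b^m$ points has first coordinate below $b^{t-m}$. A single term is then at least $b^{(m-t)/q}$, which is incompatible with $T_n(f)=O(\sqrt{n\log\log n})$.

Returning to (1.1), suppose that $X$ is finite and each $G(x,\cdot)$ has finite variance. Let $\bar g_k$ average over the first $n_k$ points of one scrambled sequence. For every schedule with $n_k\to\infty$, Theorem 3.1 gives

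$$\max_{x\in X}|\bar g_k(x)-g(x)|=o\big(\sqrt{\log\log n_k/n_k}\big)\quad\text{w.p.1}.$$

Since $n_k\ge N_k$, these estimators also satisfy (1.2) whenever $N_k\to\infty$. That is the condition under which [10] allows dependent samples in simulated annealing.

## 4 Conclusions

Over continuous integrands, variance reduction cannot improve either sample-path rate by a prescribed vanishing factor. For redrawn samples and polynomial schedules, we proved this for the linear rules of assumption A1. For cumulative samples with $n_{k+1}/n_k$ bounded, we proved it for all methods. The one remaining improvement of the cumulative bound, from $O$ to $o$, is achieved by every nested uniformly scrambled $(t,d)$-sequence under finite variance alone.

Theorem 3.1 is asymptotic, and the constants in its proof grow rapidly with $d$. It concerns a fixed integrand, so it does not cover sampling distributions that change with the iteration. Its proof also uses the full independence of the permutations. We do not know whether the conclusion holds for the cheaper linear scramblings, which have the same variance.
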